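# A Short Convergence Proof for the Chen–Ye Homotopy-Smoothing Method

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chen and Ye proposed a hybrid Newton-smoothing method for box-constrained variational inequalities with a continuously differentiable mapping $g$. They proved that the residual tends to zero if its level sets are bounded and the smoothed Jacobians are nonsingular. If the Newton matrices also have bounded inverses near the accumulation points, then the iterates converge superlinearly. The convergence is then quadratic when $g'$ is locally Lipschitz, and finite when $g$ is affine. We give a short, self-contained proof of this result that uses no nonsmooth analysis. One continuity argument shows both that the method is well defined and that it converges globally. One identity, which writes the Newton error in terms of the Taylor remainder of $g$, gives all three local conclusions.

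**Key words.** variational inequalities, smoothing approximation, Newton's method, superlinear convergence, finite convergence.

**AMS subject classifications.** 65H10, 90C30, 90C33.

## 1 Introduction

Let $g:\Re^n\to\Re^n$ be continuously differentiable, and let $-\infty\le l_i<u_i\le\infty$ for $i=1,\dots,n$. The variational inequality problem VI$(l,u,g)$ asks for a point $x\in[l,u]$ with
$$(y-x)^Tg(x)\ge 0\qquad\text{for all } y\in[l,u].$$
Its solutions are the zeros of the residual [4]
$$F(x):=x-P(x-g(x)),$$
where $P$ is the Euclidean projection onto $[l,u]$. On the $i$-th coordinate, $P$ acts as the median $P_i(t)=\mathrm{mid}(l_i,u_i,t)$.

Gabriel and Moré [6] approximated $F$ by smooth functions, and Chen, Qi and Sun [1] used these in a smoothing Newton method. Chen and Ye [2] added a trial Newton step for $F$ itself. Their main result [2, Theorems 3.1 and 3.2] is the convergence theorem summarized in the abstract.

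The global part of their proof distinguishes whether finitely or infinitely many trial steps are accepted, and it relies on the line search lemma and the convergence theorem of [1]. The local part first shows that the accumulation points are isolated. It then uses a different tool for each conclusion: directional derivative consistency for the superlinear rate, strong semismoothness and Jacobian consistency for the quadratic rate, and a componentwise case analysis for finite convergence.

We will prove both theorems in full without these results. The proof rests on two observations.

- A step size that strictly passes the line search test at one point also passes it nearby. At an iterate, this shows that the method is well defined. At an accumulation point, it gives global convergence.
- Near a solution, linearizing $P$ causes no error at all. The Newton error therefore comes only from the Taylor remainder of $g$. At distance $r$ from the solution, this remainder is $o(r)$, $O(r^2)$ or zero in the three cases of the theorem.

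The ingredients have precedents, and our contribution is to reduce the whole theorem to them. The estimates in Lemma 3.1 and the slope inequality in Lemma 3.2 follow [1]. Arguing from a locally uniform decrease is the idea of Polak's algorithm models [10]. Applying Taylor's formula on an active smooth piece goes back to Kojima and Shindo [9]. Exact linearization of piecewise affine maps underlies the finite termination results in [5, 8] and [2, Lemma 3.1], and is used for the max function in [7]. Deng [3] recently used a related splitting of the Newton remainder for proximal point equations. The passage from errors to residuals in Theorem 3.2 follows Qi [11].

Sections 2 and 3 contain the complete convergence proof. Section 4 is a separate supplement that shortens the proof of the trajectory estimates in [2, Theorem 2.1].

Throughout, $\|\cdot\|$ is the Euclidean norm or the induced matrix norm, and $I$ is the identity matrix. Results of [2] are numbered as in the 1996 report.

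## 2 Smoothing approximations

Let $\rho$ be a probability density on $\Re$ with $\kappa:=\int|s|\rho(s)\,ds<\infty$, and write $z(x)=x-g(x)$. For $\varepsilon>0$, the Gabriel–Moré approximation of $F$ is
$$f_i(x,\varepsilon)=x_i-\int_{-\infty}^{\infty}P_i(z_i(x)-\varepsilon s)\rho(s)\,ds,\qquad i=1,\dots,n.$$
We denote its Jacobian with respect to $x$ by $f'(x,\varepsilon)$. The following facts are known [1, 6], and we include their proof.

**Proposition 2.1** *The function $f(\cdot,\varepsilon)$ is continuously differentiable, and*
$$\|F(x)-f(x,\varepsilon)\|\le\sqrt n\,\kappa\varepsilon. \tag{2.1}$$
*The limit $f^0(x):=\lim_{\varepsilon\downarrow0}f'(x,\varepsilon)$ exists and has the form*
$$f^0(x)=I-\Lambda(x)(I-g'(x)), \tag{2.2}$$
*where $\Lambda(x)$ is diagonal with entries in $[0,1]$, and $\Lambda_{ii}(x)=P_i'(z_i(x))$ whenever $z_i(x)\notin\{l_i,u_i\}$.*

**Proof:** Let $h(t)=\int P_i(t-\varepsilon s)\rho(s)\,ds$. Since $P_i$ is 1-Lipschitz, we have $|h(t)-P_i(t)|\le\kappa\varepsilon$, which gives (2.1). For the same reason, dominated convergence yields
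$$h'(t)=\int_{(t-u_i)/\varepsilon}^{(t-l_i)/\varepsilon}\rho(s)\,ds,$$
a continuous function of $t$. As $\varepsilon\downarrow0$, each limit of integration tends to $-\infty$, $0$ or $\infty$. Hence $h'(t)$ tends to a number in $[0,1]$, which is $1$ for $t\in(l_i,u_i)$ and $0$ for $t\notin[l_i,u_i]$. The chain rule completes the proof. ∎

The next identity is the source of all three local conclusions.

**Proposition 2.2** *Let $F(x^*)=0$ and $R(x):=g(x)+g'(x)(x^*-x)-g(x^*)$. For all $x$ in a neighborhood of $x^*$,*
$$F(x)+f^0(x)(x^*-x)=\Lambda(x)R(x). \tag{2.3}$$

**Proof:** Write $z=z(x)$ and $z^*=z(x^*)$. For $x$ near $x^*$ and every $i$, the segment from $z_i^*$ to $z_i$ contains no breakpoint of $P_i$ other than possibly $z_i^*$. So either $z_i=z_i^*$, or $P_i$ is affine on this segment with slope $P_i'(z_i)=\Lambda_{ii}(x)$. Therefore $P(z)-P(z^*)=\Lambda(x)(z-z^*)$. Since $P(z^*)=x^*$, this gives
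$$F(x)=x-x^*-\Lambda(x)\big(x-x^*-g(x)+g(x^*)\big).$$
Adding $f^0(x)(x^*-x)$ and using (2.2), we obtain (2.3). ∎

We use the same two assumptions as [2].

**A1.** For every $\Gamma>0$, the set $D(\Gamma)=\{x:\|F(x)\|\le\Gamma\}$ is bounded.

**A2.** The matrix $f'(x,\varepsilon)$ is nonsingular for all $x\in\Re^n$ and $\varepsilon>0$.

## 3 Algorithm and convergence

We now state the method of Chen and Ye. Put $\theta_k(x)=\frac12\|f(x,\varepsilon_k)\|^2$.

**Algorithm 3.1** *Choose $\tau,\alpha,\eta\in(0,1)$, $\sigma\in(0,\frac12(1-\alpha))$ and $x^0\in\Re^n$. Stop if $F(x^0)=0$. Otherwise set $\nu=\alpha/(2\sqrt n\,\kappa)$, $\beta_0=\|F(x^0)\|$ and $\varepsilon_0=\nu\beta_0$. For $k=0,1,\dots$:*

1. *(Newton step.) Seek a solution $\hat d^k$ of $F(x^k)+f^0(x^k)d=0$. If there is one and*
$$\|F(x^k+\hat d^k)\|\le\eta\beta_k, \tag{3.1}$$
*set $x^{k+1}=x^k+\hat d^k$ and go to Step 3.*

2. *(Smoothing step.) Solve $F(x^k)+f'(x^k,\varepsilon_k)d^k=0$. Set $x^{k+1}=x^k+t_kd^k$, where $t_k$ is the largest $t\in\{1,\tau,\tau^2,\dots\}$ with*
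$$\theta_k(x^k+td^k)-\theta_k(x^k)\le-\sigma t\|F(x^k)\|^2. \tag{3.2}$$

3. *Stop if $F(x^{k+1})=0$. If*
$$\|F(x^{k+1})\|\le\max\{\eta\beta_k,\ \alpha^{-1}\|F(x^{k+1})-f(x^{k+1},\varepsilon_k)\|\}, \tag{3.3}$$
*perform a* reset*: $\beta_{k+1}=\|F(x^{k+1})\|$ and $\varepsilon_{k+1}=\min\{\nu\beta_{k+1},\varepsilon_k/2\}$. Otherwise keep $\beta_{k+1}=\beta_k$ and $\varepsilon_{k+1}=\varepsilon_k$.*

If the system in Step 1 has several solutions, any of them may be tried. If the algorithm stops, we continue $\{x^k\}$ as a constant sequence. Since (3.1) implies (3.3), every accepted Newton step is followed by a stop or a reset.

**Lemma 3.1** *Each reset gives $\beta_{k+1}\le\max\{\eta,\frac12\}\beta_k$. Moreover, each iterate $x^k$ with $F(x^k)\ne0$ satisfies*
$$\|F(x^k)-f(x^k,\varepsilon_k)\|\le\alpha\|F(x^k)\|,\qquad \eta\beta_k\le\|F(x^k)\|, \tag{3.4}$$
$$\|F(x^k)\|\le(1+\alpha)\beta_k. \tag{3.5}$$

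**Proof:** We always have $\varepsilon_k\le\nu\beta_k$, so by (2.1),
$$\|F(x)-f(x,\varepsilon_k)\|\le\tfrac{\alpha}{2}\beta_k\qquad\text{for all }x. \tag{3.6}$$
Inserting this in (3.3) proves the first claim.

Let $j\le k$ be the last index at which $\beta_j$ was set to $\|F(x^j)\|$, either initially or by a reset. If $j=k$, then (3.4) follows from (3.6) and $\eta<1$. If $j<k$, it holds because $x^k$ failed the test (3.3).

All steps from $x^j$ to $x^k$ are smoothing steps with parameter $\varepsilon_k$, so they decrease $\|f(\cdot,\varepsilon_k)\|$. Using (3.6) twice, we get
$$\|F(x^k)\|\le\|f(x^j,\varepsilon_k)\|+\tfrac\alpha2\beta_k\le\|F(x^j)\|+\alpha\beta_k=(1+\alpha)\beta_k.\qquad∎$$

**Lemma 3.2** *Assume A2. Fix $\varepsilon>0$, and put $\theta(x)=\frac12\|f(x,\varepsilon)\|^2$ and $d(x)=-f'(x,\varepsilon)^{-1}F(x)$. Suppose that $F(\bar x)\neq0$ and $\|F(\bar x)-f(\bar x,\varepsilon)\|\le\alpha\|F(\bar x)\|$. Then there is a $t\in\{1,\tau,\tau^2,\dots\}$ such that*
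$$\theta(x+td(x))-\theta(x)<-\sigma t\|F(x)\|^2 \tag{3.7}$$
*for all $x$ in a neighborhood of $\bar x$.*

**Proof:** By the Cauchy–Schwarz inequality,
$$\nabla\theta(\bar x)^Td(\bar x)=-f(\bar x,\varepsilon)^TF(\bar x)\le-(1-\alpha)\|F(\bar x)\|^2<-\sigma\|F(\bar x)\|^2.$$
Thus (3.7) holds at $\bar x$ for some $t=\tau^m$. For this fixed $t$, both sides of (3.7) are continuous in $x$. ∎

**Theorem 3.1** *Assume A1 and A2, and let $x^0\in\Re^n$ be arbitrary. Then Algorithm 3.1 is well defined, its iterates lie in $D_0:=D((1+\alpha)\|F(x^0)\|)$, and $\|F(x^k)\|\to0$.*

**Proof:** By (3.4) and Lemma 3.2 with $\bar x=x^k$, Step 2 can be carried out whenever it is reached. By (3.5) and $\beta_k\le\beta_0$, the iterates lie in $D_0$.

Suppose that the algorithm does not stop. It suffices to show that there are infinitely many resets, since Lemma 3.1 then gives $\beta_k\to0$ and $\|F(x^k)\|\to0$.

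If there are only finitely many, then from some index on $\beta_k=\beta>0$ and $\varepsilon_k=\varepsilon$ are constant. Every step is then a smoothing step and decreases $\theta=\frac12\|f(\cdot,\varepsilon)\|^2$. By A1, $\{x^k\}$ has an accumulation point $\bar x$. Passing to the limit in (3.4) shows that Lemma 3.2 applies at $\bar x$. Let $t$ be the step size it provides. Then $t_k\ge t$ for infinitely many $k$. By (3.2) and (3.4), each of these steps lowers $\theta$ by at least $\sigma t\eta^2\beta^2$. This contradicts $\theta\ge0$. ∎

**Theorem 3.2** *Assume A1 and A2. Let $x^*$ be an accumulation point of $\{x^k\}$. Suppose that there is a constant $\Upsilon$ such that $f^0(x)$ is nonsingular and $\|f^0(x)^{-1}\|\le\Upsilon$ throughout a neighborhood of $x^*$. Then $F(x^*)=0$, $x^k\to x^*$, and*

*(i) $\|x^{k+1}-x^*\|=o(\|x^k-x^*\|)$;*

*(ii) $\|x^{k+1}-x^*\|=O(\|x^k-x^*\|^2)$ if $g'$ is Lipschitz continuous near $x^*$;*

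*(iii) the algorithm stops at $x^*$ after finitely many steps if $g$ is affine.*

**Proof:** Theorem 3.1 gives $F(x^*)=0$. For $x$ near $x^*$, let $x^+=x-f^0(x)^{-1}F(x)$ be the Newton point. Identity (2.3) says that $f^0(x)(x^*-x^+)=\Lambda(x)R(x)$, so
$$\|x^+-x^*\|\le\Upsilon\|R(x)\|. \tag{3.8}$$
The Taylor remainder
$$R(x)=\int_0^1\big[g'(x)-g'(x+s(x^*-x))\big](x^*-x)\,ds$$
is $o(\|x-x^*\|)$ in general, is $O(\|x-x^*\|^2)$ in case (ii), and vanishes in case (iii). It therefore remains only to show that $x^k\to x^*$ and that $x^{k+1}=(x^k)^+$ for all large $k$.

Near $x^*$, (3.8) gives $\|x^+-x^*\|\le\frac12\|x-x^*\|$, and hence
$$\|x-x^*\|\le2\|x-x^+\|\le2\Upsilon\|F(x)\|.$$
Since $F$ is locally Lipschitz, (3.8) also gives $\|F(x^+)\|=o(\|x-x^*\|)$. Consequently, on some open ball $B$ centered at $x^*$,
$$\|x^+-x^*\|\le\tfrac12\|x-x^*\|\quad\text{and}\quad\|F(x^+)\|\le\tfrac\eta2\|F(x)\|. \tag{3.9}$$

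Let $x^k\in B$. If $F(x^k)\ne0$, then (3.9) and (3.5) imply (3.1), so $x^{k+1}=(x^k)^+$. If $F(x^k)=0$, this equality holds by our convention. Thus $x^{k+1}\in B$, and the distance to $x^*$ is at least halved. Some iterate lies in $B$, because $x^*$ is an accumulation point. Induction completes the proof. ∎

**Remark 3.1** Theorem 3.2 needs the bound on $f^0(x)^{-1}$ near one accumulation point, whereas [2] assumes it near each of them. Accumulation points exist by Theorem 3.1, so the result of [2] follows. The proofs use A1 only for the set $D_0$, and they remain valid for every $\sigma\in(0,1-\alpha)$.

## 4 The smoothing trajectory

This section is not needed for the convergence theorem. Assume that $\rho$ is even and that
$$\zeta^2:=\sup_{t\ge0}\ t\int_t^\infty s\rho(s)\,ds<\infty.$$
The next result is [2, Theorem 2.1], written componentwise and with smaller constants. We omit components with two infinite bounds, for which $f_i(x,\varepsilon)=g_i(x)$.

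**Theorem 4.1** *Let $\rho$ be as above and let $f(x,\varepsilon)=0$. Suppose that $l_i$ or $u_i$ is finite, and put $c_i=(l_i+u_i)/2\in[-\infty,\infty]$.*

*(i) We have $l_i\le x_i\le u_i$. Also $g_i(x)\ge0$ if $z_i(x)\le c_i$, and $g_i(x)\le0$ if $z_i(x)\ge c_i$. If $\rho>0$ everywhere, then $l_i<x_i<u_i$, and $g_i(x)=0$ only when $x_i=c_i$.*

*(ii) If $\kappa\varepsilon<u_i-l_i$, then $g_i(x)\ge-\kappa\varepsilon/2$ when $x_i\le c_i$, and $g_i(x)\le\kappa\varepsilon/2$ when $x_i\ge c_i$.*

*(iii) We have $\min(x_i-l_i,u_i-x_i)\,|g_i(x)|\le\varepsilon^2(\zeta^2+\kappa^2/4)$.*

**Proof:** Put $y=g_i(x)$ and $z=x_i-y$, and drop the index $i$. Let $\varphi(t)=\int\max(0,t-\varepsilon s)\rho(s)\,ds$, with $\varphi(-\infty)=0$. This function is nondecreasing, and it is strictly increasing if $\rho>0$. Since $\rho$ is even, $\varphi(t)=t+\varphi(-t)$ for all real $t$. For $t\ge0$ we have $\varphi(-t)\le\varepsilon\int_{t/\varepsilon}^\infty s\rho(s)\,ds$, so
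$$\varphi(-t)\le\kappa\varepsilon/2\quad\text{and}\quad t\varphi(-t)\le\varepsilon^2\zeta^2. \tag{4.1}$$

The equation $f_i=0$ says that $x$ is the $\rho$-average of $\mathrm{mid}(l,u,z-\varepsilon s)$. Hence $l\le x\le u$, with strict inequalities if $\rho>0$. Averaging the identity $\mathrm{mid}(l,u,w)=w+\max(0,l-w)-\max(0,w-u)$ at $w=z-\varepsilon s$ gives
$$y=\varphi(l-z)-\varphi(z-u).$$
The monotonicity of $\varphi$ now proves (i).

For (ii) and (iii), the case $y=0$ is trivial. By the symmetry $(x,y,l,u)\mapsto(-x,-y,-u,-l)$, we may assume $y>0$. Then $l$ is finite, and
$$y\le\varphi(l-z),\qquad x-l=z-l+y\le\varphi(z-l).$$
With $t=|z-l|$, (4.1) yields
$$\min(x-l,y)\le\kappa\varepsilon/2,\qquad (x-l)y\le\big(t+\varphi(-t)\big)\varphi(-t)\le\varepsilon^2(\zeta^2+\kappa^2/4).$$
The second estimate gives (iii). The first gives (ii), because there $x\ge c$ implies $x-l>\kappa\varepsilon/2$. ∎
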